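# Locality Forces Gauge Equivariance

Claude

*Autonomous unpublished manuscript*

### A Sharp Defect Law for Learned $G$-Structures

## Abstract

A convolution kernel on a manifold must be equivariant under the structure group of the frames along which it is shared. One may hope to remove this constraint by computing preferred frames from the data, at least where topology permits a global frame field. We determine exactly when this is possible without discontinuities. Every choice of structure to be computed has an obstruction dimension $k$, defined by homotopy theory alone. If $k$ is at most the dimension $d$ of space, then every equivariant rule of finite range $r$, applied to a symmetric input with independent regions, is almost surely discontinuous, even on $\mathbb R^d$. The least possible probability that its output jumps over a distance $h$ has order $(h/r)^k$. The lower bound holds for all measurable rules, and a single steerable convolution followed by a pointwise map attains it. If $k>d$, defects can be avoided on every Riemannian manifold. We prove that $k\le d$ for every reduction of $\mathrm O(d)$ or $\mathrm{SO}(d)$ to a proper closed subgroup. A kernel shared along locally computed frames is therefore continuous only if it is fully steerable. For rotations, continuity is restored by $\lfloor d/2\rfloor+1$ weighted frames, and by no fewer.

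## 1 Introduction

A convolution on a manifold aligns its kernel with a reference frame at each point. Weiler, Forré, Verlinde and Welling [1] describe the admissible frames by a $G$-structure. They show that coordinate independent weight sharing requires $G$-steerable kernels, so that a smaller structure group leaves the kernel more freedom.

In their theory the only hard limit on shrinking $G$ is the topology of the manifold. There is no such limit on Euclidean spaces, tori or orientable 3-manifolds, and their outlook suggests learning the structure instead of fixing it. Under the name *local canonicalization*, this has become an established alternative to steerable networks [2, 3, 4]. A frame is predicted from the neighborhood of each point, and an unconstrained operation is applied in that frame. This leads to the question:

> *Which reductions of the structure group can a local, coordinate independent rule compute from its input without creating discontinuities?*

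The answer is governed by an integer $k$, the least dimension of a complex over which some principal $G$-bundle does not admit the reduction. Our results are the following.

- **Defect law** (Theorem 4.1). For $k\le d$, defects are unavoidable on flat space, and the optimal probability of a jump over distance $h$ has order $(h/r)^k$. For $k>d$, defects can be avoided on every manifold, and on flat space that probability can be made smaller than any power of $h/r$.
- **Necessity of gauge equivariance** (Theorem 7.1). Every proper reduction of $\mathrm O(d)$ or $\mathrm{SO}(d)$ has $k\le d$, in every dimension.
- **Two remedies** (Section 7.2). We find the exact number of weighted frames needed for continuity. In three dimensions a single frame suffices if the input contains spinor noise.

The closest earlier result is that of Dym, Lawrence and Siegel [5], who show that rotations admit no canonicalization that is continuous on *all* inputs. This does not decide whether the frame field of a *typical* input is continuous in space. Indeed, the spinor example has continuous frame fields almost surely, although no canonicalization is continuous on all spinor inputs. In physics, Kibble [6] argued heuristically that a finite horizon produces topological defects. Theorem 4.1 proves a bound of this kind and gives the exact condition for it. Section 8 discusses further related work.

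After an informal overview, Part I introduces local rules and states the defect law. Part II contains the proofs and the classification, and Part III relates them to the literature. Two technical constructions are placed in the appendix.

## 2 Overview and intuition

Suppose that a rule assigns a continuous direction field to almost every noise image in the plane. Triangulate a sphere so finely that the Hopf bundle is nearly flat on each triangle. Lay out each triangle in the plane, at a size much larger than the receptive field. Attach independent noise to every vertex, edge and face, and patch these pieces together on each triangle.

Each triangle then sees an ordinary noise image. Adjacent triangles see nearly the same image along their common edge, up to the rotation prescribed by the bundle. The outputs of the rule would assemble into a section of the Hopf bundle, which is impossible.

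Adjacent triangles may fold over each other, so the bundle need not be the tangent bundle of anything. This is why parallelizability does not help. The simplices must however be non-degenerate in $\mathbb R^d$, so only complexes of dimension at most $d$ can be used.

The main difficulty is that a measurable rule has no modulus of continuity. The required triangulation may be arbitrarily fine, and a union bound over its simplices gives nothing. We replace the union bound by the Lovász local lemma, which makes all constants independent of the rule.

# Part I: An introduction to learned $G$-structures

## 3 Pose fields and local rules

Throughout, $G$ is a compact Lie group acting on $\mathbb R^d$ through a homomorphism $G\to\mathrm O(d)$. The main cases are $\mathrm O(d)$ and $\mathrm{SO}(d)$, but $\mathrm{Spin}(d)$ is allowed. A $G$-structure $GM$ is a principal $G$-bundle with an equivariant bundle map to the orthonormal frames of $M$. We write $B_r$ for the open ball of radius $r$ around the origin.

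### 3.1 Pose spaces and their obstruction dimension

**Definition 3.1 (Pose space).** *A pose space is a non-empty, compact, invariant subset $Y$ of a finite-dimensional orthogonal representation $W$ of $G$. It comes with a number $\delta>0$ and a continuous equivariant map $\Pi$ from the closed $3\delta$-neighborhood of $Y$ to $Y$.*

Every closed $G$-manifold is a pose space for all small $\delta$, by equivariant embedding and nearest point projection. For a closed subgroup $H$, a continuous section of $GM\times_G G/H$ is a reduction of $GM$ to $H$. Frame fields correspond to $H=\{e\}$.

**Definition 3.2 (Obstruction dimension).** *The number $k=k(G,Y)\in\{1,2,\dots,\infty\}$ is the least dimension of a finite simplicial complex carrying a principal $G$-bundle $P$ such that $P\times_GY$ has no continuous section.*

Finite CW complexes give the same number, since they are homotopy equivalent to finite simplicial complexes of the same dimension. Extending sections cell by cell shows that $k\ge j$ whenever $Y$ is $(j-2)$-connected.

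### 3.2 Independent inputs

Let $(U,\rho)$ be a finite-dimensional orthogonal representation, the input field type. A *test function* is a bounded, measurable, compactly supported map $\varphi:\mathbb R^d\to U$. We set
$$(g\varphi)(z)=\rho(g)\varphi(g^{-1}z),\qquad (T_x\varphi)(z)=\varphi(z-x).$$

**Definition 3.3 (Noise).** *A noise is a linear map $\xi$ from test functions to real random variables such that*
$$\mathbb E\,e^{i\xi(\varphi)}=\exp\int\Psi(\varphi(z))\,dz,$$
*where $\Psi:U\to\mathbb C$ is continuous and $G$-invariant, and $\Psi(0)=0$.*

Examples are Gaussian white noise, where $\Psi(u)=-|u|^2/2$, and Poisson point clouds with symmetrically distributed features. Independent noises may be stacked as channels. Put $g\xi=\xi\circ g^{-1}$. The formula in the definition gives three properties.

- **(N1)** Both $g\xi$ and $\xi\circ T_x$ have the law of $\xi$. Restrictions to disjoint regions are independent.
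- **(N2)** If $\xi_1,\dots,\xi_m$ are independent copies and $R_1,\dots,R_m$ is a measurable partition of $\mathbb R^d$, then $\varphi\mapsto\sum_i\xi_i(1_{R_i}\varphi)$ has the law of $\xi$.
- **(N3)** If $\varphi_n\to\varphi$ in measure, with a common bound and a common compact support, then $\xi(\varphi_n)\to\xi(\varphi)$ in probability.

### 3.3 Local rules

**Definition 3.4 (Local rule).** *A rule of range $r$ is a $Y$-valued function*
$$y(\xi)=F\big(\xi(\varphi_1),\xi(\varphi_2),\dots\big),$$
*where $F$ is Borel and the $\varphi_i$ are supported in $B_r$. For each $g\in G$ it must satisfy $y(g\xi)=g\,y(\xi)$ almost surely. Its pose field is $y(x)=y(x;\xi):=y(\xi\circ T_x)$, and its jump probability is*
$$p(h)=\sup_{|x|\le h}\mathbb P\big(|y(0)-y(x)|>\delta\big).$$

Since $g^{-1}T_{gx}=T_xg^{-1}$, each $g$ and $x$ satisfy
$$y(gx;g\xi)=g\,y(x;\xi)\quad\text{almost surely.}\tag{1}$$

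The definition covers equivariant networks of any depth and width with receptive field in $B_r$. It allows discontinuous operations, such as an argmax, and random seeds, which are additional channels. The data need not be the noise itself. Any image, point cloud or random metric that is an equivariant local function of a noise is covered by composing the two maps.

## 4 The defect law

A *defect* is a point at which the oscillation of the pose field is at least $\delta$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $G$, $Y$ and $\delta$.

**Theorem 4.1 (Defect law).** *Let $k=k(G,Y)$.*

*1) If $k\le d$, then every rule of range $r$, on every noise, has the following properties.*

- *a) $p(h)\ge c\,(h/r)^k$ for all $0<h\le r$.*
- *b) For any version of the pose field, each ball of radius $Cr$ contains a defect with probability at least $c$. Defects exist almost surely.*
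- *c) No jointly measurable version has paths in $W^{1,1}_{\rm loc}$ with $\mathbb E\int_{B_1}|\nabla y|^k<\infty$.*

*2) If $k\le d$, there is a rule of range $r$ on Gaussian white noise with $p(h)\le C(h/r)^k$ for all $h>0$. It consists of one $GM$-convolution and one pointwise map.*

*3) If $k>d$, the following hold.*

- *a) A rule of this two-layer form produces an almost surely continuous pose field on every Riemannian $d$-manifold with a $G$-structure and injectivity radius larger than $r$.*
- *b) For every $a>0$ and $0<h\le r$, some rule of range $r$ on $\mathbb R^d$ has $p(h)\le C_a(h/r)^a$.*

The negative part concerns flat space, where topology imposes nothing, while part 3a) holds on all manifolds. Corollary 5.2 extends part 1b) to homogeneous spaces.

# Part II: Theory of learned $G$-structures

## 5 Defects of arbitrary local rules

We use the $n$-fold edgewise subdivision of a simplicial complex with ordered vertices [7]. It is compatible with faces and cuts each $j$-simplex into $n^j$ simplices. Its vertices have barycentric coordinates in $\frac1n\mathbb Z$, and adjacent vertices differ by at most $1/n$ in each coordinate.

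**Proposition 5.1 (Jumps in a simplex).** *Let $k\le d$. There are $r_*\in(0,1)$ and $c_0>0$, depending only on $d$, $G$ and $Y$, with the following property. For every noise, every rule of range $r_*$ and every $n\ge1$, there is a simplex $\Delta\subset\overline{B_1}$ of dimension at most $k$ such that*
$$\mathbb P\big(|y(x)-y(x')|>\delta\text{ for some edge }\{x,x'\}\text{ of the $n$-fold subdivision of }\Delta\big)\ge c_0 .$$

*Proof:* Fix a principal $G$-bundle $P$ over a finite $k$-dimensional complex $L$ such that $P\times_GY$ has no section. Let $L_m$ be the $m$-fold subdivision of $L$, with some order on its vertices. Each vertex of $L_m$ lies in at most $D$ simplices, where $D$ does not depend on $m$. Put
$$c_0=\frac1{8(k+1)D}.$$
The radius $r_*$ is chosen in step 3. Suppose that the claim fails for some noise, rule and $n$. We keep these fixed and construct a section by taking $m$ large.

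**1) Almost flat gauges.** Choose finitely many compact sets whose interiors cover $L$, each with a continuous section of $P$. For large $m$, the closed star of every simplex $\tau$ of $L_m$ lies in one of these sets. Let $s_\tau$ be the corresponding section.

For $\tau\subseteq\sigma$, write $s_\tau=s_\sigma g_{\sigma\tau}$ on $\sigma$. Let $c_{\sigma\tau}\in G$ be the value of $g_{\sigma\tau}$ at the barycenter of $\sigma$, so that $c_{\sigma\sigma}=e$. The $g_{\sigma\tau}$ are restrictions of finitely many uniformly continuous functions. Hence, uniformly as $m\to\infty$ and for $\upsilon\subseteq\tau\subseteq\sigma$,
$$\sup_\sigma\operatorname{dist}(g_{\sigma\tau},c_{\sigma\tau})\to0,\qquad \operatorname{dist}(c_{\sigma\tau}c_{\tau\upsilon},c_{\sigma\upsilon})\to0.\tag{2}$$

**2) Placing the simplices in $\mathbb R^d$.** Call an ordered tuple of points *$\lambda$-independent* if each point has distance at least $\lambda$ from the affine span of its predecessors. We choose $a_v\in\overline{B_1}$ for the vertices $v$ of $L_m$, one after another. We require that, for every $\sigma$, the points
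$$a^\sigma_v=c_{\sigma v}a_v\qquad(v\in\sigma)$$
are $\lambda$-independent.

At each choice we must avoid at most $D$ sets. Each is the $\lambda$-neighborhood of an affine subspace of dimension at most $k-1\le d-1$. By volume, this is possible for some $\lambda=\lambda(d,D)>0$. This is the only use of $k\le d$.

For $t\in\sigma$ with barycentric coordinates $t_v$, put $x^\sigma(t)=\sum_vt_va^\sigma_v$. The $\lambda$-independent tuples in $\overline{B_1}$ form a compact set. So there is $\mu=\mu(d,\lambda)\in(0,1]$ with
$$|x^\sigma(t)-x^\sigma(t')|\ge\mu\,\|t-t'\|_1 .$$

**3) Assigning regions to faces.** Put
$$\Lambda=1+2/\mu,\qquad r_*=\tfrac12\mu\Lambda^{-k},\qquad r_j=\Lambda^{k-j}r_*\quad(0\le j\le k).$$
Fix $\sigma$. Call a face $\upsilon\subseteq\sigma$ *near* a point $z\in\mathbb R^d$ if $\operatorname{dist}(z,x^\sigma(\upsilon))\le r_{\dim\upsilon}$. We claim that the faces near $z$ are closed under intersection.

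Let $\upsilon$ and $\tau$ be near $z$, with neither containing the other, and let $j$ be the smaller of their dimensions. There are $t\in\upsilon$ and $t'\in\tau$ whose images are within $r_j$ of $z$. Then $\|t-t'\|_1\le2r_j/\mu\le1$, so $\upsilon\cap\tau$ is non-empty. Its dimension is at most $j-1$.

The weight of $t$ outside $\tau$ is at most $\frac12\|t-t'\|_1\le r_j/\mu$. Moving this weight to a vertex of $\upsilon\cap\tau$ displaces $x^\sigma(t)$ by at most $2r_j/\mu$. Hence $z$ is within $\Lambda r_j=r_{j-1}$ of $x^\sigma(\upsilon\cap\tau)$, which proves the claim.

Assign $z$ to its smallest near face, or to $\sigma$ if there is none. This partitions $\mathbb R^d$ into regions $R^\sigma_\upsilon$, with two properties.

- **(R1)** A point within $r_*$ of $x^\sigma(\tau)$ is assigned to a face of $\tau$. This face depends only on the positions of the vertices of $\tau$.
- **(R2)** The indicator of $R^\sigma_\upsilon$ depends continuously, in measure on bounded sets, on the positions of the vertices.

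The first holds because $\tau$ is near such a point. The second holds because positive level sets of the distance to a convex set have measure zero.

**4) Patching the noise.** Take an independent copy $\xi_\upsilon$ of the noise for every simplex $\upsilon$ of $L_m$, and define
$$\xi^\sigma(\varphi)=\sum_{\upsilon\subseteq\sigma}(c_{\sigma\upsilon}\xi_\upsilon)(1_{R^\sigma_\upsilon}\varphi).$$
By (N1) and (N2), each $\xi^\sigma$ has the law of $\xi$.

Subdivide $L_m$ once more, $n$-fold, and call the resulting vertices and edges *fine*. For a fine vertex $u$, let $\tau(u)$ be the smallest simplex of $L_m$ containing it. Put
$$y_u=y\big(x^{\tau(u)}(u);\xi^{\tau(u)}\big).$$
We claim that, uniformly in $\sigma$,
$$\mathbb E\max_{u\in\sigma}\big|c_{\sigma\tau(u)}\,y_u-y(x^\sigma(u);\xi^\sigma)\big|\longrightarrow0\qquad(m\to\infty).\tag{3}$$

Regard the left side as a function of the parameters $(a_v)_{v\in\sigma}$ and $(c_{\tau\upsilon})_{\upsilon\subsetneq\tau\subseteq\sigma}$, subject to $\lambda$-independence on every face. They range over a compact set that depends only on $\dim\sigma$.

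This function is continuous. Indeed, for each face $\tau$ and fine vertex $u\in\tau$, the sequence $\big(\xi^\tau(T_{x^\tau(u)}\varphi_i)\big)_i$ is continuous in probability in the parameters, by (R2) and (N3). Its law does not depend on the parameters. Approximating $F$ in $L^1$ of this law by bounded continuous $W$-valued functions shows that $F$ of the sequence is continuous in $L^1$.

The function vanishes if all identities $c_{\sigma\tau}c_{\tau\upsilon}=c_{\sigma\upsilon}$ hold exactly. In that case $x^\sigma=c_{\sigma\tau}x^\tau$ on $\tau$. By (R1), the noises $\xi^\sigma$ and $c_{\sigma\tau}\xi^\tau$ agree within distance $r_*$ of $x^\sigma(\tau)$, so (1) applies. Compactness and (2) now give (3).

**5) The local lemma.** Let $E_\sigma$ be the event that some fine edge $\{u,u'\}$ in $\sigma$ has
$$|c_{\sigma\tau(u)}y_u-c_{\sigma\tau(u')}y_{u'}|>2\delta.$$
We assumed that the proposition fails, in particular for $\Delta=x^\sigma(\sigma)$. Together with (3), this gives $\mathbb P(E_\sigma)\le2c_0$ for all $\sigma$ once $m$ is large.

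The event $E_\sigma$ depends only on the $\xi_\upsilon$ with $\upsilon\subseteq\sigma$. It is therefore independent of the whole family of events $E_{\sigma'}$ with $\sigma'\cap\sigma=\varnothing$. This family omits at most $(k+1)D$ events.

The Lovász local lemma [8] states the following for finitely many events of probability at most $q$. If each is mutually independent of all but at most $b$ others, and $4qb\le1$, then with positive probability none occurs. It applies with $q=2c_0$ and $b=(k+1)D$. Fix an outcome in which no $E_\sigma$ occurs.

**6) The section.** Let $\chi_u$ be the piecewise linear hat function of the fine vertex $u$. It is supported in the closed star of $\tau(u)$. Hence
$$S(t)=\sum_u\chi_u(t)\,\big[s_{\tau(u)}(t),\,y_u\big]$$
is a continuous section of the vector bundle $P\times_GW$.

On $\sigma$, in the gauge $s_\sigma$, it equals $\sum_u\chi_u(t)\,g_{\sigma\tau(u)}(t)\,y_u$. The vertices contributing at $t$ are pairwise adjacent. By (2) and the absence of $E_\sigma$, this value lies within $3\delta$ of $Y$ when $m$ is large. Applying $\Pi$ fiberwise gives a section of $P\times_GY$, a contradiction. $\square$

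*Proof of Theorem 4.1, part 1):* Rescaling space turns a noise into a noise. For a) and b) we may thus assume $r=r_*$.

a) The subdivision of $\Delta$ has at most $(k+1)^2n^k$ edges, each of length at most $(k+1)/n$. Take $n=\lceil(k+1)/h\rceil$. Stationarity and a union bound give $c_0\le(k+1)^2n^kp(h)$.

b) Let $A_n$ be the event of Proposition 5.1. With probability at least $c_0$, infinitely many $A_n$ occur. The corresponding edges then accumulate at a defect in $\overline{B_1}$. Translates of this event to distant balls are independent, so almost surely one of them occurs.

c) Let $|x|\le h\le1/2$, and let $f_h$ be $|\nabla y|$ multiplied by the indicator of $\{|\nabla y|>\delta/2h\}$. For almost every $z$, the inequality $|y(z+x)-y(z)|>\delta$ implies $\int_0^1f_h(z+sx)\,ds\ge\delta/2h$. Average over $z\in B_{1/2}$ and use the inequalities of Markov and Jensen. This gives
$$p(h)\le C\,h^k\,\mathbb E\int_{B_1}f_h^k .$$
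If the energy were finite, the right side would be $o(h^k)$, contradicting a). $\square$

The same proof works on a homogeneous space $M=\mathcal I/G$, where $\mathcal I$ is a transitive Lie group of isometries with compact stabilizer $G$ at a point $o$. There a noise acts on sections of $\mathcal I\times_GU$, and Definition 3.3 uses the Riemannian volume. A rule at $o$ is shared over $M$ by the action of $\mathcal I$.

**Corollary 5.2 (Homogeneous spaces).** *Let $k\le d$. For all sufficiently small $r$, depending only on $M$, every rule of range $r$ has a defect in each ball of radius $Cr$ with probability at least $c$.*

*Proof:* Identify $\mathbb R^d=T_oM$ with an $\operatorname{Ad}(G)$-invariant complement of the Lie algebra of $G$. Use the chart $x\mapsto\exp(x)o$ and the gauge $\exp(x)$. In these coordinates $G$ acts linearly and preserves the volume density, so (N1)–(N3) hold, with $T_x$ the action of $\exp(x)$.

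Proposition 5.1 uses only four properties of $T_x$. It preserves the law of the noise, satisfies $g^{-1}T_{gx}=T_xg^{-1}$, is continuous in measure on test functions, and moves the support of the rule to within $r_*$ of $x$. For small $r$, all four hold after dilating the chart by $r_*/2r$. The argument for b) then applies. $\square$

On the unit sphere $S^2$, a local frame rule therefore has at least of order $r^{-2}$ defects in expectation. Topology accounts for only a bounded number.

## 6 Optimal rules from $GM$-convolutions

Recall from [1] that a $GM$-convolution is given in any admissible frame by
$$[K\star f](p)=\int_{\mathbb R^d}K(v)\,[\operatorname{Exp}_p^*f](v)\,dv .$$
Here $\operatorname{Exp}_p^*f$ is the field pulled back along geodesics and transported to $p$ by a $G$-compatible connection. The kernel is *steerable*, which means $K(gv)=\rho_{\rm out}(g)K(v)\rho_{\rm in}(g)^{-1}$.

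Our rules apply one such convolution, followed by the map of the next lemma.

**Lemma 6.1 (Pose nonlinearity).** *Let $Z\ne0$ be a faithful orthogonal representation, let $1\le j\le k$ be an integer, and let $V=Z^N$ with $N$ large. There are an invariant, Lipschitz, positively homogeneous function $\omega:V\to[0,\infty)$, a continuous equivariant map $\Phi:\{\omega>0\}\to Y$, and $\eta>0$ such that:*

- *(i) If $\omega(X)>0$ and $|X-X'|\le\eta\,\omega(X)$, then $\omega(X')>0$ and $|\Phi(X)-\Phi(X')|\le\delta$.*
- *(ii) The set $\{\omega\le t\}$ has measure at most $Ct^j$ in the unit sphere of $V$.*

*Proof:* See Appendix A. $\square$

**The convolution:** Choose $U\ne0$ such that $\mathbb R^d\oplus U$ is faithful. For $G\le\mathrm O(d)$, scalar noise suffices. Then $Z=U\oplus\operatorname{Hom}(\mathbb R^d,U)$ is faithful.

Take $N$ non-zero smooth functions $\beta_i$ with disjoint compact supports in $(0,1)$. Consider the test functions $z\mapsto\beta_i(|z|)(u+Az)$ for $(u,A)\in Z$. Normalizing the two summands gives an equivariant $L^2$-isometry
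$$\iota:V\to C_c^\infty(B_1,U).$$
The kernel defined by $K(z)^\top w=(\iota w)(z)$ is steerable. For Gaussian white noise, $X=K\star\xi$ is a smooth stationary Gaussian field with standard Gaussian values. We set
$$y(x)=\Phi(X(x)).$$
This rule has range $1$. Other ranges follow by rescaling.

*Proof of Theorem 4.1, part 2):* Take $j=k$ and $\dim V>k$. For $|x|\le h$, Gaussian regression gives $X(x)=A_xX(0)+E_x$, with $E_x$ independent of $X(0)$. Since the kernel is smooth,
$$\|A_x-\mathrm{id}\|_F^2+\mathbb E|E_x|^2=\mathbb E|X(x)-X(0)|^2\le Ch^2 .$$
The direction of $X(0)$ is uniform and independent of $(|X(0)|,E_x)$. By (i), a jump requires $\eta\,\omega(X(0))\le|X(x)-X(0)|$. By (ii), this has probability at most
$$C\,\mathbb E\Big(\|A_x-\mathrm{id}\|_F+\frac{|E_x|}{|X(0)|}\Big)^k\le Ch^k.\qquad\square$$

*Proof of Theorem 4.1, part 3):* Take $j=d+1$. On a manifold, let $\xi$ be white noise in $GM\times_GU$, and let $K$ have radius $r$. Since $r$ is below the injectivity radius, the components of $X(p)=[K\star\xi](p)$ pair $\xi$ with linearly independent smooth sections that depend smoothly on $p$. Thus $X$ is a smooth Gaussian section with non-degenerate covariance.

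By (ii), $\mathbb P(\omega(X(p))\le t)=O(t^{d+1})$, uniformly on compact sets. Cover such a set by an $\varepsilon$-net of $O(\varepsilon^{-d})$ points. If $\omega\circ X$ is $T$-Lipschitz and has a zero there, then it is at most $T\varepsilon$ at a net point. This has probability $O(T^{d+1}\varepsilon)$. Let $\varepsilon\to0$ and then $T\to\infty$. Almost surely $\omega\circ X$ has no zero, so $\Phi(X)$ is continuous. This proves a).

Part b) is proved in Appendix B. $\square$

## 7 Which structures can be learned

### 7.1 Necessity of full gauge equivariance

**Theorem 7.1 (Every proper reduction is obstructed).** *Let $G=\mathrm O(d)$ with $d\ge1$, or $G=\mathrm{SO}(d)$ with $d\ge2$. Then $k(G,G/H)\le d$ for every proper closed subgroup $H$.*

*Proof:* Let first $G=\mathrm O(d)$. If $H\le\mathrm{SO}(d)$, a non-orientable bundle over the circle gives $k=1$. Otherwise $G/H=\mathrm{SO}(d)/(H\cap\mathrm{SO}(d))$, and $H\cap\mathrm{SO}(d)$ is a proper subgroup. It therefore suffices to treat $G=\mathrm{SO}(d)$.

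Suppose $k>d$. Let $L$ be the $d$-skeleton of a CW model of $B\mathrm{SO}(d)$ with finite skeleta. The universal bundle over $L$ reduces to $H$. Since $L$ is simply connected, it reduces further to the identity component of $H$. Every oriented rank $d$ bundle over a complex of dimension at most $d$ is pulled back from $L$. We may thus assume that $H$ is connected.

**1) Spheres.** Reducing the bundles over $S^{i+1}$ shows that
$$\pi_i(H)\to\pi_i(\mathrm{SO}(d))\ \text{ is onto for }1\le i\le d-1.\tag{4}$$
This excludes $d=2$.

**2) A Moore space.** Let $d\ge3$. The generator of $\pi_2(B\mathrm{SO}(d))=\mathbb Z/2$ extends over $S^2\cup_2e^3$, whose second homotopy group is $\mathbb Z/2$. Reducing this bundle gives an element of order two in $\pi_1(H)$ with non-trivial image in $\pi_1(\mathrm{SO}(d))$.

Hence $H$ is not simply connected. It also preserves no orthogonal complex structure, because $\pi_1(\mathrm U(d/2))=\mathbb Z$. The case $d=3$ is excluded, since there $H$ is trivial or a circle.

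**3) Irreducibility.** Suppose that $H$ preserves a subspace of dimension $0<a<d$. Then the universal bundle over $L$ splits as $E_1\oplus E_2$, with ranks $a$ and $d-a$, and
$$w_d=w_a(E_1)\,w_{d-a}(E_2).$$
Restriction from $H^*(B\mathrm{SO}(d);\mathbb F_2)=\mathbb F_2[w_2,\dots,w_d]$ to $L$ is bijective below degree $d$ and injective in degree $d$. So the generator $w_d$ would be a product of classes of positive degree, which is false.

Thus $H$ acts irreducibly on $\mathbb R^d$. By step 2 and Schur's lemma, it acts irreducibly on $\mathbb C^d$ and is semisimple.

For $d=4$, the group $\pi_3(\mathrm{SO}(4))=\mathbb Z^2$ and (4) force two simple factors. Then $\dim H\ge6$ and $H=\mathrm{SO}(4)$. Assume from now on that $d\ge5$.

**4) Simple groups.** The map $\pi_3(\mathrm{SO}(d))\to\pi_3(\mathrm{SU}(d))$ is multiplication by two. If $H$ is simple, then (4) shows that $\mathbb C^d$ has Dynkin index two, where the defining representation of $\mathrm{SU}(n)$ has index one.

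By Dynkin's tables [9], the irreducible representations of index two are the vector representations of $\mathfrak{so}(n)$ for $n\ge5$, the seven-dimensional representation of $G_2$, and the eight-dimensional spin representations of $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$. The only proper subgroups that arise are $G_2<\mathrm{SO}(7)$ and $\mathrm{Spin}(7)<\mathrm{SO}(8)$. Both are simply connected, contrary to step 2.

**5) Products.** If $H$ is not simple, then $\mathbb C^d$ is a tensor product of two non-trivial irreducible representations, both orthogonal or both symplectic. So $H$ lies in the image of one of the groups
$$\mathrm{SO}(a)\times\mathrm{SO}(b)\ \ (d=ab,\ a\ge b\ge3),\qquad \mathrm{Sp}(a)\times\mathrm{Sp}(b)\ \ (d=4ab,\ a\ge b\ge1).$$
This image also satisfies (4), and finite covers do not change rational homotopy groups.

In the first case, $\pi_i(\mathrm{SO}(d))\otimes\mathbb Q\ne0$ for $i=4\lfloor d/4\rfloor-1$, which lies between $d-4$ and $d-1$. The product has rational homotopy only in degrees at most $2a-3<d-4$.

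In the second case $a\ge2$. The group $\pi_{d-1}(\mathrm{SO}(d))$ has rank two, while that of the product has rank at most one. Both cases contradict (4). $\square$

A frame $e\in G$ turns a kernel $K$ into
$$(eK)(v)=\rho_{\rm out}(e)K(e^{-1}v)\rho_{\rm in}(e)^{-1}.$$
The kernel is steerable exactly if $eK=K$ for all $e$.

**Corollary 7.2 (Locality forces steerability).** *Let $G$ be as in Theorem 7.1, and let $K$ be a continuous, compactly supported kernel that is not $G$-steerable. Let $e(x)\in G$ be computed by any local rule on any noise. Then the kernel field $x\mapsto e(x)K$ is almost surely discontinuous. Its transform*
$$f\mapsto\int(e(x)K)(v)f(x+v)\,dv$$
*maps some smooth field to a discontinuous one.*

*Proof:* The stabilizer $H$ of $K$ is a proper closed subgroup, and the orbit of $K$ is homeomorphic to $G/H$. Apply Theorems 7.1 and 4.1 to $e(x)H$. At a defect $x_0$ there are $x_n\to x_0$ such that $e(x_n)K$ converges to some $K'\ne e(x_0)K$. Choose $f$ on which these two kernels respond differently at $x_0$. $\square$

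### 7.2 Weighted frames and spinors

A rule with $m$ heads may output frames $e_i$ with weights $w_i$. Its pose space is
$$Y_m=\Big\{(w_1e_1,\dots,w_me_m)\ :\ e_i\in G,\ w_i\ge0,\ \textstyle\sum_iw_i=1\Big\}\subset(\mathbb R^{d\times d})^m .$$
To define $\Pi$ on a nearby tuple $(A_i)$, take the polar factors of the $A_i$, with weights proportional to $(\|A_i\|_{\rm op}-\frac1{2m})_+$. A continuous field in $Y_m$ makes the kernel field $\sum_iw_i(x)\,e_i(x)K$ continuous for every $K$.

**Theorem 7.3 (Number of weighted frames).** *We have $k(\mathrm O(d),Y_m)=m$, and $k(\mathrm{SO}(d),Y_m)=2m$ for $d\ge2$. An almost surely continuous local rule therefore exists exactly if $m\ge d+1$ in the first case, and exactly if $m\ge\lfloor d/2\rfloor+1$ in the second.*

*Proof:* The space $Y_m$ is the join of $m$ copies of $G$. It is $(m-2)$-connected, and $(2m-2)$-connected if $G$ is connected [10]. This gives the lower bounds on $k$.

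A section of $P\times_GY_m$ trivializes $P$ on each of the $m$ open sets $\{w_i>0\}$, which cover the base. Every product of $m$ characteristic classes of positive degree then vanishes, as in [11]. Now add a trivial bundle to the tautological line bundle over $\mathbb{RP}^m$ or $\mathbb{CP}^m$ to reach rank $d$. The $m$-th power of the first, respectively second, Stiefel–Whitney class is non-zero. This gives the upper bounds, and Theorem 4.1 gives the last claim. $\square$

Theorem 7.1 fails for spin groups. The spaces $\mathrm{Spin}(5)/\mathrm{Sp}(1)$, $\mathrm{Spin}(6)/\mathrm{SU}(3)$ and $\mathrm{Spin}(7)/G_2$ are all $S^7$, so $k\ge8>d$. Likewise $\mathrm{Spin}(3)=S^3$ has $k\ge4$ and maps equivariantly onto $\mathrm{SO}(3)$. Spinor noise therefore yields continuous frame fields on $\mathbb R^3$, which no noise of tensor type can do.

The law of this frame field is invariant under rigid motions and has finite range of dependence. It could itself serve as an input. Hence these two properties alone cannot replace our assumption that the input is generated equivariantly from a noise.

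# Part III: A literature review on local frames

## 8 Frame heuristics and related bounds

Table 1 lists the obstruction dimensions of common structures.

| Computed structure | $G$ | $k$ | Defects forced |
|---|---|---|---|
| handedness, or a full frame | $\mathrm O(d)$ | $1$ | always |
| frame up to a finite group | $\mathrm{SO}(d)$, $d\ge2$ | $2$ | always |
| unoriented axis | $\mathrm{SO}(3)$ | $3$ | always |
| $i$ orthonormal vectors, $1\le i\le d$ | $\mathrm O(d)$ | $d-i+1$ | always |
| $m$ weighted frames | $\mathrm{SO}(d)$, $d\ge2$ | $2m$ | iff $2m\le d$ |
| full frame from spinors | $\mathrm{Spin}(3)$ | $\ge4$ | no |

*Table 1: Obstruction dimensions of common pose spaces.*

In the first four rows the lower bounds follow from connectivity, applied to the covering $S^2\to\mathbb{RP}^2$ in the third row. The upper bounds follow in turn from a non-orientable bundle over $S^1$, a non-trivial bundle over $S^2$, Theorem 7.1, and the class $w_{d-i+1}$.

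**Surface heuristics:** Several models reviewed in [1] align kernels with principal curvature directions or local principal components. On an isotropic random surface generated locally from a noise, these are rules with $k=2$. Berry and Hannay [12] computed the density of the resulting umbilic points for Gaussian surfaces. Theorem 4.1 shows that no other local heuristic removes such defects. Frames obtained by global optimization, or from a fixed ambient axis, lie outside its hypotheses.

**Local canonicalization:** Lippmann et al. [3] predict two vectors, orthonormalize them, and fix the handedness by a sign test. Possible discontinuities are a known caveat of such methods [4]. Read as predictors at arbitrary query points, they have $k=2$ for rotations and $k=1$ once reflections are included. Neither a better predictor nor finitely many rounds of local refinement can remove the defects. For rotations, part 1c) shows that the frame field has infinite expected Dirichlet energy.

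**Weighted frames:** Weighted frames were developed by Pozdnyakov and Ceriotti [13] and by Dym et al. [5] to obtain continuity at every input. Theorem 7.3 concerns a different requirement, the almost sure spatial continuity of $m$ labelled heads.

**Physics and probability:** Kibble's argument [6] ties defects to the homotopy groups of $Y$. Non-trivial homotopy groups are not sufficient in our setting. If $G$ is connected and simply connected, all principal $G$-bundles over 3-complexes are trivial, so nothing is forced in $\mathbb R^3$ even when $\pi_2(Y)\ne0$.

Aizenman [14] showed that suppressing vortices in a planar spin model forces slow decay of correlations. Height functions and cocycles obstruct local constructions on lattices in the work of Holroyd, Schramm and Wilson [15] and of Chandgotia and Thorat [16]. These obstructions are akin to our case $k=2$.

**Topology:** Gluing local models along an auxiliary complex is inspired by Haefliger's classifying spaces [17]. Theorem 7.1 is related to Leonard's restrictions on the structure groups of spheres [18].

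# Conclusion

**Summary:** Whether a structure can be computed locally without defects is decided by comparing its obstruction dimension with the dimension of space. Where defects are forced, their optimal frequency is determined up to constants and is attained by a two-layer steerable network. No proper reduction of the orthogonal or rotation group escapes them. Kernels shared along a single computed frame thus need full gauge equivariance for continuity, even where the topology of the manifold demands none.

**Outlook:** We have not determined the optimal constants, nor the exact rate for $k>d$. The spinor example shows that inputs which are only symmetric in law obey a different criterion, which remains to be found.

# Appendix

## A Proof of Lemma 6.1

**Polar decomposition:** Let $q=\dim Z$, and view $X\in V$ as a $q\times N$ matrix with least singular value $s_{\min}(X)$. For full rank $X$, put
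$$Q(X)=(XX^\top)^{-1/2}X .$$
This map is equivariant and takes values in the Stiefel manifold $\mathcal S=\{Q:QQ^\top=\mathrm{id}\}$. For full rank $X$ and $X'$, Li's bound [19] gives, in the Frobenius norm,
$$|Q(X)-Q(X')|\le3\,|X-X'|/s_{\min}(X).\tag{5}$$
Since $Z$ is faithful, $G$ acts freely on $\mathcal S$. So $\mathcal S\to\mathcal B=\mathcal S/G$ is a principal bundle over a closed manifold. We take $N$ large enough that $\dim\mathcal B\ge j$.

**Retraction to a skeleton:** Choose a smooth triangulation of $\mathcal B$, and let $\mathcal B'$ be its $(j-1)$-skeleton. We use the barycentric coordinates of the barycentric subdivision. Their $\ell^1$ metric is bi-Lipschitz equivalent to the Riemannian one.

Let $\ell(b)$ be the total weight that $b$ gives to vertices lying in $\mathcal B'$. Each top simplex of the subdivision has exactly $j$ such vertices. Hence
$$\operatorname{vol}\{\ell\le t\}\le Ct^j.\tag{6}$$
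If $\ell(b)>0$, discard the other coordinates and normalize. This defines $\gamma(b)\in\mathcal B'$, which satisfies
$$\|\gamma(b)-\gamma(b')\|_1\le2\,\|b-b'\|_1/\ell(b).\tag{7}$$

Let $\Gamma\subset\mathcal B\times\mathcal B'$ be the closure of the graph of $\gamma$. It is compact. The two components of any point of $\Gamma$ lie in a common simplex, so the two projections $\Gamma\to\mathcal B$ are homotopic by straight lines. They therefore pull back $\mathcal S$ to isomorphic principal bundles.

Since $j-1<k$, the associated $Y$-bundle has a section over $\mathcal B'$. Its pullback by the first projection thus has a section too. Equivalently, there is a continuous equivariant map
$$\widehat\Phi:\{(Q,b')\in\mathcal S\times\mathcal B':([Q],b')\in\Gamma\}\to Y .$$
It is uniformly continuous, because its domain is compact.

**The maps:** Put $\omega=0$ on matrices of deficient rank. Otherwise write $Q=Q(X)$ and define
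$$\omega(X)=s_{\min}(X)\,\ell([Q]),\qquad \Phi(X)=\widehat\Phi\big(Q,\gamma([Q])\big)\quad\text{where }\omega(X)>0 .$$
The function $\omega$ is invariant and positively homogeneous. It is Lipschitz by (5).

If $|X-X'|\le\eta\,\omega(X)$ with $\eta$ small, then $\omega(X')>0$. By (5) and (7), both arguments of $\widehat\Phi$ change by at most $C\eta$. This proves (i).

For (ii), let $X$ be standard Gaussian. Then $Q(X)$ is uniform on $\mathcal S$ and independent of $XX^\top$. By (6),
$$\mathbb P\big(\omega(X)\le t|X|\big)\le Ct^j\,\mathbb E\big(|X|/s_{\min}(X)\big)^j .$$
We have $s_{\min}^2\ge\det(XX^\top)/|X|^{2(q-1)}$. The determinant is distributed as a product of independent $\chi^2$ variables with $N,\dots,N-q+1$ degrees of freedom. The expectation is therefore finite for large $N$. $\square$

## B Proof of Theorem 4.1, part 3b)

The idea is to repair the field near the rare points where it is almost singular.

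Take $j=d+1$ in Lemma 6.1, and let $\nu=\dim V$. Fix an integer $m$ and a positive multiple $R$ of four. Constants may depend on both. Let $X,X_1,\dots,X_m$ be copies of the range one field of Section 6, computed from independent noise channels. For small $t>0$, put
$$T=t^{-1/(2d)},\qquad\varepsilon=t^2,\qquad\theta=t^{d+3\nu+1}.$$

**The rule:** Let
$$\mathcal D=\{x:\omega(X(x))\le t\},\qquad\beta(x)=\max\big(0,1-\operatorname{dist}(x,\mathcal D)\big).$$
Consider a connected component $A$ of $\{\beta>0\}$ with diameter at most $2R$. Let $i$ be the least index, if there is one, such that $\omega(X+\varepsilon X_i)\ge\theta$ on $A\cap\mathcal D$. On $A$, set $\widetilde X=X+\varepsilon\beta X_i$. At all remaining points set $\widetilde X=X$.

Define $y=\Phi(\widetilde X)$. This is almost surely defined at each point, since each of the finitely many candidates for $\widetilde X(x)$ has a density. The rule is Borel and equivariant, and its range is at most $2R+5$. We exclude three events.

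**1) Large fields.** The $C^1$ norm of a smooth Gaussian field on a bounded set has Gaussian tails. Outside an event of probability smaller than any power of $t$, all $m+1$ fields have $C^1$ norm at most $T$ on $B_{R+1}$.

**2) Large components.** Suppose that this bound holds for $X$ and that $\mathcal D$ meets $B_{R+1}$. Then $\omega(X)\le Ct$ at a point of a fixed $(t/T)$-net. By Lemma 6.1(ii) and step 1,
$$\mathbb P(\mathcal D\text{ meets }B_{R+1})\le C(T/t)^d\,t^{d+1}=Ct^{1/2}.$$
A component that meets $B_1$ and leaves $B_R$ forces $\mathcal D$ to meet every shell $\{4l-1<|x|<4l+1\}$ with $1\le l\le R/4$. These events are independent. So such a component exists with probability at most $Ct^{R/8}$.

**3) Failed repairs.** Condition on a field $X$ with $C^1$ norm at most $T$. Suppose that $X_i$ obeys the same bound and that $\omega(X+\varepsilon X_i)<\theta$ somewhere in $B_R$. Then, at a point of a fixed $(\theta/T)$-net, the value of $X+\varepsilon X_i$ lies in
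$$\{\omega\le C\theta\}\cap\{|\cdot|\le2T\}.$$
By Lemma 6.1(ii), this set has volume at most $C\theta^{d+1}T^\nu$. The conditional density of the value is at most $C\varepsilon^{-\nu}$. The conditional probability is therefore at most
$$C(T/\theta)^d\,\theta^{d+1}\,T^\nu\,\varepsilon^{-\nu}\le Ct .$$
By conditional independence, this happens for all $m$ indices with probability at most $Ct^m$.

Outside these events, every component meeting $B_1$ is repaired. On $B_1\cap\mathcal D$ we have $\beta=1$, and so $\omega(\widetilde X)\ge\theta$. On $B_1\setminus\mathcal D$ we have $\omega(\widetilde X)\ge t-C\varepsilon T\ge\theta$. Moreover $\widetilde X$ is $CT$-Lipschitz on $B_1$, because $\beta$ vanishes on the boundary of each component.

Put $h=\theta t^2=t^{d+3\nu+3}$. For small $t$ we have $CTh\le\eta\theta$, so Lemma 6.1(i) excludes a jump within distance $h$ of the origin. Hence
$$p(h)\le C\big(t^{R/8}+t^m\big).$$
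Choose $R/8$ and $m$ larger than $a(d+3\nu+3)$, and rescale the range to $r$. This proves the claim for small $h/r$. The remaining values are absorbed into $C_a$. $\square$
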